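# Minimax Estimation of Effect Heterogeneity by Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection into treatment is commonly studied by plotting the average treatment effect against the propensity score. The selection component of Yu and Elwert's decomposition of group disparities summarizes this curve by a covariance. We determine how accurately the curve itself can be learned. The propensity score has smoothness $\beta$ in $k$ covariates and the curve has smoothness $s$. The outcome regressions are arbitrary, and the covariates need not have a density. We prove that the minimax error at a point is $n^{-s/N+o(1)}$, where

$$N=\max\{2s+3,\ \ s+3+k/\beta,\ \ 1+(s+1)k/\beta\}.$$

When $k/\beta<\min(s,2)$, the error has exact order $n^{-s/(2s+3)}$. The familiar rate $n^{-s/(2s+1)}$ for a known score is therefore unattainable, however smooth the score is and even if the outcome regressions are known. Our estimator combines a new form of matching with a higher-order bias correction. We also obtain the minimax exponents for derivatives of the curve and for testing negative selection.

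## 1. Introduction

Social scientists often ask whether a treatment reaches the people who gain most from it. Do the students least likely to finish college have the highest returns to it (Brand and Xie 2010), or do students sort positively on their gains (Heckman, Humphries, and Veramendi 2018)? Does the pattern depend on parental income? Under conditional ignorability, these questions concern one function: the average effect among individuals who share a probability of treatment.

Three lines of research bear on this function. First, sociologists estimate it by stratifying or smoothing on a fitted propensity score (Xie, Brand, and Jann 2012). Second, Yu and Elwert (2024) show that its covariance with the score drives a distinct mechanism of group disparities, and they estimate that covariance at the $\sqrt n$ rate. A covariance, however, cannot say where along the distribution selection is positive or negative. Third, the theory of generated regressors describes the behavior of particular two-step estimators. To our knowledge, none of this work establishes what accuracy is possible.

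In this article, we determine the minimax exponent for every dimension and every pair of smoothness levels. We impose no model on outcomes, in keeping with the purpose of propensity score methods (Rosenbaum and Rubin 1983). The three terms in $N$ correspond to three obstacles.

1. **Locating individuals on the propensity axis.** A band of width $b$ contains about $nb$ individuals, whose scores can be located only to within $(nb)^{-1/2}$. Shifting the high-gain individuals by this amount changes the curve by $(nb^3)^{-1/2}$. Estimating the curve is thus as hard as estimating a derivative.
2. **Small, dispersed subpopulations.** A subpopulation may be too thinly spread for its members to be assigned to bands, yet large enough to bend the curve.
3. **Confounding between neighbors.** The score and the outcomes may covary at distances shorter than the spacing of the observations.

We give one estimator that reaches the limit set by the worst of these obstacles.

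Section 2 defines the estimand and reviews earlier work. Section 3 presents the estimator and the minimax theory. Section 4 applies them to tests of negative selection, and Section 5 concludes. The appendices contain the proofs.

## 2. Estimands

### 2.1 The selection curve

Let $D\in\{0,1\}$ be a treatment, $Y^0,Y^1\in[0,1]$ the potential outcomes, $\tau=Y^1-Y^0$, and $X\in[0,1]^k$ the covariates. We work within one group and suppress the group index. Write $\pi(X)=\Pr(D=1\mid X)$. The *selection curve* is

$$\theta(p)=\mathrm E[\tau\mid \pi(X)=p].$$

Under conditional ignorability,

$$\operatorname{Cov}(D,\tau)=\operatorname{Cov}\{\pi(X),\theta(\pi(X))\}$$

(Yu and Elwert 2024, Appendix F). Their selection component is the difference in this covariance between two groups. Negative selection, in the sense of Brand and Xie, is the hypothesis that $\theta$ decreases.

### 2.2 Interventional interpretation

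Suppose that individuals with score $p$ are instead treated at random with probability $\lambda(p)$. The mean outcome then changes by

$$\mathrm E\big[\{\lambda(\pi(X))-\pi(X)\}\,\theta(\pi(X))\big].$$

The first step of Yu and Elwert's sequential intervention is the case $\lambda\equiv \mathrm E(D)$. The curve evaluates every policy of this kind, and so indicates at which scores a change in treatment would matter most.

### 2.3 Comparison with prior work

**Generated regressors.** Mammen, Rothe, and Schienle (2012) derive expansions for smoothing on an estimated covariate. Hahn and Ridder (2013) compute the contribution of the first step to the variance of regular estimators. Their derivative terms anticipate our first obstacle. Chen and Gao (2025) study minimax rates for integrals over submanifolds. Here the level sets of $\pi$ are unknown and need not be manifolds, and the curve may be much smoother than any of its ingredients.

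**Conditional average effects.** Kennedy, Balakrishnan, Robins, and Wasserman (2024) and Liu and Neykov (2026) give minimax rates for effects conditional on observed covariates. For a known score, $\theta$ is an ordinary one-dimensional regression, with rate $n^{-s/(2s+1)}$ (Stone 1980). Our conditioning variable must be learned from the treatments.

**Techniques.** Our correction adapts the truncated higher-order expansions of Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) and the multiple sample splitting of Newey and Robins (2018). Polynomial corrections to matching appear in Holzmann and Meister (2024). To dispense with assumptions on a covariate density, we iterate the barycentric spanners of Awerbuch and Kleinberg (2008). The lower bounds use moment matching (Lepski, Nemirovski, and Spokoiny 1999). Hiding a signal behind unknown cell probabilities is familiar from discrete problems (Wu and Yang 2016; Zeng, Balakrishnan, Han, and Kennedy 2024). The additional difficulty here is to keep $\theta$ smooth under every realization of the prior.

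## 3. Identification, estimation, and inference

We observe $n$ independent copies of $(X,D,Y)$. Fix $\eta>0$, a point $p_0\in[3\eta,1-3\eta]$, and $I=[p_0-\eta,p_0+\eta]$.

The Hölder class $\mathcal H^\beta(L)$ consists of functions whose derivatives through order $\lceil\beta\rceil-1$ are bounded by $L$, with the highest ones Hölder continuous of order $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Assumption 1 (Consistency and ignorability).** $Y=Y^D$, and $(Y^0,Y^1)$ is independent of $D$ given $X$.

**Assumption 2 (Propensity score).** $\eta\le\pi\le1-\eta$ and $\pi\in\mathcal H^\beta(L)$.

**Assumption 3 (Selection curve).** On $I$, the law of $\pi(X)$ has a density $f$ with $1/L\le f\le L$, and $\theta\in\mathcal H^s(L)$.

Let $\mathcal P$ be the set of laws satisfying these assumptions, for given $\beta,s>0$. Nothing further is assumed about the law of $X$ or about $\mathrm E(Y\mid D,X)$. The curve is identified by

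$$\theta(p)=\mathrm E\left[\frac{DY}{p}-\frac{(1-D)Y}{1-p}\ \Big|\ \pi(X)=p\right].\tag{1}$$

Put $\gamma=k/\beta$ and

$$N_1=2s+3,\qquad N_2=s+3+\gamma,\qquad N_3=1+(s+1)\gamma,\qquad N=\max(N_1,N_2,N_3).$$

For an integer $0\le\nu<s$, let $R_n(\nu)$ be the minimax root mean squared error over $\mathcal P$ for estimating the derivative $\theta^{(\nu)}(p_0)$. Constants $c,C$ may change from line to line. They never depend on $n$ or on the law in $\mathcal P$.

### 3.1 The estimator

Choose $M$ with $M\ge N_1$ and $M>\max(N_2,N_3)$, and set the bandwidth $b=n^{-1/M}$. Fix a small $\varepsilon>0$, specified in Appendix A.2, and let $J=\lceil s/\varepsilon\rceil$.

The main task is to estimate quantities of the form

$$\Psi=\mathrm E[Z\,\psi(\pi(X))],\qquad \operatorname{supp}\psi\subseteq[p_0-b,p_0+b],\qquad \|\psi^{(j)}\|_\infty\le C_jb^{-1-j},\tag{2}$$

where $Z\in\{1,\,DY,\,(1-D)Y\}$.

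**Step 1: Layers.** Let $q$ be the dimension of the space of polynomials on $\mathbb R^k$ of degree less than $\beta$.

**Lemma 1.** *Any finite set of units can be partitioned into ordered layers of at most $q$ units with the following property. For each layer, and each unit $i$ in a later layer, there are coefficients $c_{ii'}\in[-1,1]$, indexed by the members $i'$ of the earlier layer, such that*

$$\sum_{i'}c_{ii'}P(X_{i'})=P(X_i)$$

*for every polynomial $P$ of degree less than $\beta$.*

For each dyadic $h\le1$, partition $[0,1]^k$ into cubes of side $h$ and apply Lemma 1 within each cube. Every layer preceding unit $i$ in its cube then supplies a *proxy* $\sum_{i'}c_{ii'}D_{i'}$. By Taylor's theorem, the mean of this proxy given the covariates is $\pi(X_i)+O(h^\beta)$.

**Step 2: Local estimates.** Give the units independent uniform labels from $\{*,0,1,\dots,J\}$. Define levels

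$$m_l=2^{\Lambda-l}\lceil\log^2n\rceil,\qquad l=0,\dots,\Lambda,$$

where $\Lambda\ge0$ is the least integer for which $m_0\ge b^{-2-2\varepsilon}$. Put $C_0=2(J+2)^q$.

Let $h_{il}$ be the smallest dyadic $h\le1$ such that $h^k\ge m_l/(nb)$ and unit $i$ is preceded in its cube of side $h$ by at least $C_0m_l$ layers. Set $h_{il}=\infty$ if there is no such $h$. At scale $h_{il}$, the *window* of $i$ consists of the $C_0m_l$ layers immediately before its own.

For $r=0,\dots,J$, let $\hat\pi^r_{il}$ be the average proxy from those layers in the window whose members all have label $r$. An empty average is zero. The pilot estimate is $\tilde\pi_i=\hat\pi^0_{i0}$. For $r\ge1$, define increments

$$\Delta^r_{i0}=\hat\pi^r_{i0}-\tilde\pi_i,\qquad \Delta^r_{il}=\hat\pi^r_{il}-\hat\pi^r_{i,l-1}\quad(l\ge1).$$

**Step 3: Correction.** Let $\mathcal I$ contain the units with label $*$ and $h_{i0}^\beta\le b^{1+\varepsilon}$. Put $A=nb^{2s+3}$, so that $A\ge1$, and define

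$$\mathcal L_j=\Big\{\ell\in\{0,\dots,\Lambda\}^j:\ \sum_r\ell_r-\max_r\ell_r\le\log_2A\Big\}.$$

We estimate $\Psi$ by

$$\hat\Psi=\frac{J+2}{n}\sum_{i\in\mathcal I}Z_i\left\{\psi(\tilde\pi_i)+\sum_{j=1}^J\frac{\psi^{(j)}(\tilde\pi_i)}{j!}\sum_{\ell\in\mathcal L_j}\prod_{r=1}^j\Delta^r_{i\ell_r}\right\}.\tag{3}$$

This is a Taylor expansion about the pilot, in which each power of the pilot's error is estimated by a product of independent factors. The noise in the finest factor averages out across units. The set $\mathcal L_j$ limits the combined noise of the others.

**Step 4: Local polynomial fit.** Fix a nonzero smooth kernel $K\ge0$ supported in $[-1,1]$. Let $U(x)=(1,x,\dots,x^{\lceil s\rceil-1})^\top$ and $V=(\pi(X)-p_0)/b$. Define

$$H=b^{-1}\mathrm E[U(V)U(V)^\top K(V)],\qquad Q=b^{-1}\mathrm E[\theta(\pi(X))\,U(V)K(V)].$$

By (1), every entry is a sum of at most two quantities of the form (2). Estimate them by (3).

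Let $c_0$ be the smallest eigenvalue of $L^{-1}\int UU^\top K$. If $\hat H$ has an eigenvalue below $c_0/2$, return zero. Otherwise set

$$\hat\theta^{(\nu)}(p_0)=\nu!\,b^{-\nu}(\hat H^{-1}\hat Q)_\nu,$$

truncated to $[-L,L]$, with coordinates numbered from zero.

**Theorem 1 (Upper bound).** *If $M\ge N_1$ and $M>\max(N_2,N_3)$, then for every integer $0\le\nu<s$,*

$$\sup_{\mathcal P}\mathrm E\big|\hat\theta^{(\nu)}(p_0)-\theta^{(\nu)}(p_0)\big|^2\le Cn^{-2(s-\nu)/M}.$$

### 3.2 Limits of estimation

For the remaining results, suppose that $L\ge L_0$, where $L_0$ depends only on $(\eta,\beta,s,k)$.

**Theorem 2 (Lower bounds).** *For every integer $0\le\nu<s$ and all large $n$:*

*(a) $R_n(\nu)\ge c\,n^{-(s-\nu)/N_1}$.*

*(b) $R_n(\nu)\ge c_M\,n^{-(s-\nu)/M}$ for every $0<M<N$.*

*(c) Part (a), and part (b) for $M<N_2$, remain true when the outcome regressions are infinitely differentiable and both they and the law of $X$ are revealed to the analyst.*

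*(d) If $k\ge2$ and $\beta\le s+1$, part (a) remains true when $X$ is uniform on $[0,1]^k$ and the outcome regressions are known.*

Together, Theorems 1 and 2 give the main result.

**Theorem 3 (Minimax rate).** *For all $\beta,s>0$, $k\ge1$, and integers $0\le\nu<s$,*

$$R_n(\nu)=n^{-(s-\nu)/N+o(1)}.$$

*If $k/\beta<\min(s,2)$, then $R_n(\nu)\asymp n^{-(s-\nu)/(2s+3)}$.*

| Range of $\gamma=k/\beta$ | Binding obstacle | Exponent for $\theta(p_0)$ |
|---|---|---|
| $\gamma\le\min(s,2)$ | Locating individuals | $s/(2s+3)$ |
| $s\le\gamma\le1+2/s$ | Dispersed subpopulations | $s/(s+3+\gamma)$ |
| $\gamma\ge\max(2,1+2/s)$ | Confounding between neighbors | $s/\{1+(s+1)\gamma\}$ |

For $s\ge2$, there is a single transition, at $\beta=k/2$. Whenever $\beta\ge k/2$, part (c) of Theorem 2 shows that no outcome model can improve the exponent. Part (d) shows that the first obstacle arises even with regularly spread covariates.

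### 3.3 Methods that use only a fitted score

Conventional methods discard $X$ once the score has been fitted. The next result describes the information that can be lost.

**Theorem 4 (Loss from reduction to a score).** *For every small $\delta>0$, there are a function $\tilde\pi$ and two laws in $\mathcal P$ such that:*

- *$\|\tilde\pi-\pi\|_\infty\le\delta$ under both laws;*
- *$(\tilde\pi(X),D,Y)$ has the same distribution under both laws;*
- *their values of $\theta(p_0)$ differ by at least $c\,\delta^{s/(s+1)}$.*

Accuracy of the score alone therefore guarantees no better than $\delta^{s/(s+1)}$, whatever smoothing or calibration follows. For example, take $s=2$ and $\beta=k/2$. The classical rate for the score is $n^{-1/4}$, which gives the curve an exponent of $1/6$. Our estimator attains the exponent $2/7$. A known score would give $2/5$.

## 4. Application to tests of negative selection

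A negative value of $\operatorname{Cov}(D,\tau)$ is compatible with positive selection over part of the distribution. Let $s>1$ and let $I_0$ be the middle half of $I$. Within $\mathcal P$, consider

$$H_0:\ \theta\text{ is nonincreasing on }I_0,\qquad H_1:\ \theta'(p)\ge n^{-\kappa}\text{ for some }p\in I_0.$$

**Theorem 5 (Detection boundary).** *If $\kappa<(s-1)/N$, there is a test whose two worst-case error probabilities tend to zero. If $\kappa>(s-1)/N$, the sum of these probabilities has lower limit at least one for every test. This holds even if $H_0$ is reduced to constant curves.*

For a twice differentiable curve and $\beta\ge k/2$, the critical exponent is $1/7$. The shape of selection is thus much harder to establish than its covariance. Both groups in a disparity analysis are subject to this limit.

## 5. Discussion

We have determined the minimax exponent for treatment effects as a function of an unknown propensity score. A smooth curve can be learned without modeling outcomes or the covariate distribution. Learning the score nevertheless has a polynomial cost in this model, at every level of smoothness.

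Several questions remain. Outside the range $k/\beta<\min(s,2)$, our bounds agree in exponent but do not determine subpolynomial factors. In the third regime, smooth outcome regressions may allow a faster rate. The estimator needs the smoothness levels, and its constants are large, so we present it as a proof of attainability. Finally, we maintain ignorability. Unmeasured confounding can alter the shape of the curve (Breen, Choi, and Holm 2015; Zhou and Xie 2020), and it adds to the limits established here.

## Appendix A: Proof of Theorem 1

### A.1. Proof of Lemma 1

Represent each unit by its vector of monomials of degree less than $\beta$. This vector is nonzero because it includes the constant. Among the vectors not yet assigned, choose a basis of their span with maximal volume, and make it the next layer.

By Cramer's rule, each coefficient of another unassigned vector in this basis is, up to sign, a ratio of two volumes. Its absolute value is at most one by maximality. Repeat until every unit is assigned. ∎

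### A.2. Choice of $\varepsilon$

Define

$$T=\frac{m_0\,b^{-(1+\varepsilon)\gamma}}{nb}\asymp b^{M-3-\gamma-\varepsilon(2+\gamma)}.$$

We choose $\varepsilon<s$ so that, for some $\varepsilon'>0$, each of the following is $O(b^{s+\varepsilon'})$:

$$T,\qquad (T2^{-\Lambda})^{1/\gamma},\qquad \big(TA^{-1/(j-1)}\big)^{j/\gamma}\quad\text{for integers }2\le j<\gamma.\tag{4}$$

It suffices to check that the finitely many exponents of $b$ exceed $s$ at $\varepsilon=0$. For the first quantity, this is the condition $M>N_2$. For the second, $T2^{-\Lambda}\asymp b^{M-1-\gamma-\varepsilon\gamma}\log^2n$, and the condition is $M>N_3$.

For the third, put $x=1/j$. Since $A^{-1}=b^{M-2s-3}$, the condition is

$$M>3+2sx+\gamma(1+sx)(1-x).$$

Expansion gives

$$(1-x)N_2+x(1-x)N_3+x^2N_1-\{3+2sx+\gamma(1+sx)(1-x)\}=s(1-x)(1-2x)+x(1-x)(\gamma-2).$$

The right side is nonnegative because $x\le1/2$ and $\gamma>2$. The weights on $N_2,N_3,N_1$ are positive and sum to one, so their weighted average is strictly below $M$. This proves the condition.

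### A.3. Properties of the local estimates

Take $n$ large, so that $m_0\le nb$. Write $\pi_i=\pi(X_i)$, $\delta_i=\pi_i-\tilde\pi_i$, and

$$B=\{i:|\pi_i-p_0|\le2b\}.$$

Let $\mathcal F$ be generated by all covariates, all labels, and the data of the units labeled $*$ or $0$. Let $\mathcal E\in\mathcal F$ be the event that:

1. $|B|\le8Lnb$;
2. every level-$l$ window contains, for each label $r$, at least $m_l$ layers entirely of that label;
3. $|\delta_i|\le Cb^{1+\varepsilon}\log n$ for all $i\in\mathcal I$.

The first condition fails with probability at most $e^{-cnb}$. The windows depend only on the covariates. Their layers are disjoint, and each is entirely of label $r$ with probability at least $(J+2)^{-q}$. Chernoff's inequality and a union bound therefore give the second condition, except with probability $e^{-c\log^2n}$.

Under the second condition, $\hat\pi^r_{il}$ is a weighted sum of treatments with label $r$. The weights depend only on covariates and labels. Each is at most $1/m_l$ in absolute value, and their absolute sum is at most $q$. Hence, given covariates and labels,

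$$|\mathrm E\hat\pi^r_{il}-\pi_i|\le Ch_{il}^\beta,\qquad \text{sum of squared weights}\le q/m_l\le C2^lb^{2+2\varepsilon}.\tag{5}$$

Hoeffding's inequality now gives the third condition, except with probability $e^{-c\log^2n}$. Thus $\Pr(\mathcal E^c)\le n^{-2}$ for large $n$. We work on $\mathcal E$ through A.5.

At a given scale and level, a unit lies in the windows of at most $qC_0m_l$ units. Restrict the weight matrix to the rows with a given value of $h_{il}$. Its absolute row sums are at most $q$, and its absolute column sums are at most $qC_0$. By Schur's test, its operator norm is bounded. There are $O(\log n)$ scales, so the full weight matrix has operator norm $O(\log n)$.

We also have

$$\#\{i\in B:h_{il}>h\}\le Cm_lh^{-k},\qquad 0<h\le1.\tag{6}$$

Indeed, if $h$ is dyadic and $h^k\ge m_l/(nb)$, every such unit lies in the first $C_0m_l$ layers of one of $h^{-k}$ cubes. Rounding extends the bound to all $h$ above the smallest permitted scale. Below that scale, it follows from $|B|\le Cnb$.

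Put $e_{il}=h_{il}^\beta/b^{1+\varepsilon}$. The scales $h_{il}$ are nonincreasing in $l$, so $e_{il}\le1$ on $\mathcal I$. Write

$$\langle y\rangle=(nb)^{-1}\sum_{i\in B\cap\mathcal I}y_i.$$

By (6), $\langle 1\{e_l>u\}\rangle\le C\min(1,T2^{-l}u^{-\gamma})$. Multiplying by $ju^{j-1}$ and integrating over $(0,1)$ gives

$$\langle e_l^j\rangle\le C\log n\,(T2^{-l})^{\min(1,j/\gamma)},\qquad 1\le j\le J.\tag{7}$$

### A.4. Bias

Consider the infeasible average

$$\Psi^*=\frac{J+2}{n}\sum_{i\text{ labeled }*}Z_i\psi(\pi_i).$$

Unconditionally, it has mean $\Psi$ and variance $O(1/(nb))=O(b^{2s})$. We show that

$$|\mathrm E(\hat\Psi\mid\mathcal F)-\Psi^*|\le Cb^s.\tag{8}$$

Since $|\delta_i|\le b$ on $\mathcal I$, units outside $B$ contribute to neither $\hat\Psi$ nor $\Psi^*$. By (6), the units labeled $*$ in $B\setminus\mathcal I$ contribute $O(T)$ to $\Psi^*$.

For the other units, replace $\psi(\pi_i)$ by its Taylor polynomial of degree $J$ about $\tilde\pi_i$. The total error is

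$$O\{(b^\varepsilon\log n)^{J+1}\}=O(b^s).$$

Let $\bar\Delta^r_{il}=\mathrm E(\Delta^r_{il}\mid\mathcal F)$, and add a final increment

$$\bar\Delta^r_{i,\Lambda+1}=\pi_i-\mathrm E(\hat\pi^r_{i\Lambda}\mid\mathcal F).$$

Then $\delta_i=\sum_{l=0}^{\Lambda+1}\bar\Delta^r_{il}$ for every $r\ge1$. By (5),

$$|\bar\Delta^r_{i0}|\le Cb^{1+\varepsilon}\log n,\qquad |\bar\Delta^r_{il}|\le Cb^{1+\varepsilon}e_{i,l-1}\quad(l\ge1).\tag{9}$$

Factors with different labels are independent given $\mathcal F$. The remaining bias therefore consists of the tuples $\ell$ that occur in

$$\delta_i^j=\prod_{r=1}^j\sum_{l=0}^{\Lambda+1}\bar\Delta^r_{il}$$

but are omitted from $\mathcal L_j$. There are $O(\log^Jn)$ such tuples. By (2) and (9), each contributes at most

$$C\Big\langle\prod_{r:\ell_r\ge1}e_{\ell_r-1}\Big\rangle.\tag{10}$$

*Case 1: some $\ell_r=\Lambda+1$.* Expression (10) is at most $C\langle e_\Lambda\rangle$. By (7) and (4), this is $O(b^{s+\varepsilon'}\log n)$.

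*Case 2: all $\ell_r\le\Lambda$, but $\sum_r\ell_r-\max_r\ell_r>\log_2A$.* Let $j'\ge2$ be the number of nonzero coordinates. The maximum is at least their average, so

$$\frac1{j'}\sum_r\ell_r>\frac{\log_2A}{j'-1}.$$

Hölder's inequality and (7) bound (10) by

$$C\log n\,\big(TA^{-1/(j'-1)}\big)^{\min(1,j'/\gamma)}.$$

If $j'\ge\gamma$, this is at most $CT\log n$. If $j'<\gamma$, the last bound in (4) applies. Both give $O(b^{s+\varepsilon'}\log n)$.

Summing over tuples proves (8).

### A.5. Variance

Condition on $\mathcal F$. The term of order zero in (3) is then fixed.

The term of order one telescopes, because $\mathcal L_1$ contains every level. Its random part is

$$n^{-1}\sum_i a_i\{\hat\pi^1_{i\Lambda}-\mathrm E(\hat\pi^1_{i\Lambda}\mid\mathcal F)\},\qquad |a_i|\le Cb^{-2}1\{i\in B\cap\mathcal I\}.$$

Split the sum by scale and use the operator norm bound at each scale. Its standard deviation is at most

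$$\frac{C}{nb^2}\sum_h\#\{i\in B:h_{i\Lambda}=h\}^{1/2}\le\frac{C}{nb^2}\sum_h(m_\Lambda h^{-k})^{1/2}\le\frac{C}{\sqrt{nb^3}}\le Cb^s.$$

Here we used (6) and summed a geometric series over dyadic $h$ with $h^k\ge m_\Lambda/(nb)$.

Now fix $j\ge2$ and $\ell\in\mathcal L_j$. Write $\xi_i^r=\Delta^r_{i\ell_r}-\bar\Delta^r_{i\ell_r}$. Expanding the product gives one random term for each nonempty $S\subseteq\{1,\dots,j\}$:

$$n^{-1}\sum_i a_i\prod_{r\in S}\xi_i^r,\qquad |a_i|\le Cb^{-1-j}(b^{1+\varepsilon}\log n)^{j-|S|}1\{i\in B\cap\mathcal I\},$$

where $a_i$ is $\mathcal F$-measurable.

Choose $r^*\in S$ with the largest $\ell_r$, and condition also on the data of all other labels. The vector $\xi^{r^*}$ is a matrix of norm $O(\log n)$ applied to independent, centered, bounded variables. Apply this norm bound, and then apply (5) to the other factors. The second moment is at most a power of $\log n$ times

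$$n^{-2}(nb)\,b^{-2-2j}\,b^{(2+2\varepsilon)(j-1)}\,2^{\sum_{r\in S\setminus\{r^*\}}\ell_r}\le\frac{A}{nb^3}\,b^{2\varepsilon(j-1)}=b^{2s+2\varepsilon(j-1)}.$$

The inequality uses the definition of $\mathcal L_j$. The extra power of $b$ absorbs all logarithms, including the number of tuples.

Together with (8), this proves

$$\mathrm E[(\hat\Psi-\Psi)^2\,1_{\mathcal E}]\le Cb^{2s}.\tag{11}$$

### A.6. The local polynomial fit

By Assumption 3, the eigenvalues of $H$ lie between $c_0$ and $C$. Taylor's theorem gives

$$(H^{-1}Q)_\nu=b^\nu\theta^{(\nu)}(p_0)/\nu!+O(b^s).$$

On $\mathcal E\cap\{\|\hat H-H\|\le c_0/2\}$, the estimation error is therefore at most

$$Cb^{-\nu}\big(\|\hat H-H\|+\|\hat Q-Q\|+b^s\big).$$

By (11), the complementary event has probability $O(b^{2s})$, and the error there is at most $2L$. A further application of (11) proves Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 4

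### B.1. Two facts about mixtures

**Lemma 2.** *Let $\lambda_0$ be a finite measure. Let $\zeta,\zeta'\ge-1$ be bounded random functions whose squared $L^2(\lambda_0)$ norms are at most $v\le1$. Suppose that $\mathrm E\zeta^{\otimes m}=\mathrm E\zeta'^{\otimes m}$ for all $m<j$. Then the mixed Poisson processes with intensities $(1+\zeta)\lambda_0$ and $(1+\zeta')\lambda_0$ are within $2v^{j/2}$ in total variation.*

*Proof.* Under intensity $\lambda_0$, the likelihood ratios of two fixed functions $\zeta_1,\zeta_2$ have inner product $\exp\int\zeta_1\zeta_2\,d\lambda_0$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore

$$\sum_{m\ge j}\frac{\|\mathrm E\zeta^{\otimes m}-\mathrm E\zeta'^{\otimes m}\|^2}{m!}\le4(e-1)v^j.$$

Apply the Cauchy–Schwarz inequality. ∎

We also use a property of random permutations. Suppose that a fixed list of types is assigned to sites in uniformly random order. Take $m$ functions of a type, and evaluate each at a specified site. The expectation of their product depends on the list only through its length and the sums, over the list, of products of those functions. This follows by inclusion–exclusion over coincidences among the indices.

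### B.2. A family of laws

The construction has parameters $b\to0$, $t\le1$, $u\le1/8$, an integer $1/h\ge1$, and a fixed integer $R$.

Place $2R$ separated cubes $Q_{r,e}$, for $r\le R$ and $e\in\{0,1\}$, inside $\{x_1>1/2\}$. Give each one affine coordinates $z\in[0,1]^k$. Choose a smooth baseline $\pi_*$ with values in $[p_0-2\eta,p_0+2\eta]$ such that

$$\pi_*=p_0+\eta(8x_1-1)\ \text{ on }F=\{x_1\le1/4\},\qquad \pi_*=p_0+b(4z_1-2)\ \text{ on each }Q_{r,e}.$$

We can take $\pi_*$ to be a fixed function, equal to $p_0$ on $\{x_1\ge1/2\}$, plus $b$ times a fixed smooth function supported near the cubes. Its Hölder norm is then bounded independently of $R$ for small $b$.

Divide each cube into cells of side $h$ in the $z$ coordinates, with integer indices $(i_1,\dots,i_k)$ starting from zero. A *block* is an index for which $i_2,\dots,i_k$ are even. Its $R$ *sites* are the cells with that index in $Q_{1,e},\dots,Q_{R,e}$, where $e\equiv i_1\pmod2$. Distinct sites are separated by at least one cell width. The number of blocks is $\Gamma\asymp h^{-k}$.

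Each site has a type $(w,a,\sigma)$, with $w>0$, $|a|\le1$, and $\sigma=\pm1$. Every block uses the same list of $R$ types, possibly in a different order. Sums below run over this list. Define a law as follows.

- Each site has probability $(4bt/\Gamma)\,w/\sum w$, and $F$ has the remaining probability $1-4bt$. The covariates are uniform within each of these sets.
- On a site, $\pi=\pi_*+uba$. Extend these shifts by smooth bumps with disjoint supports. Their combined Hölder norm is $O(ubh^{-\beta})$.
- Set $Y^0=0$. Given $X$, let $Y^1$ be Bernoulli and independent of $D$. Its mean is $1/2$ on $F$ and $1/2+\rho\,\sigma\,\varphi(4z_1-2)$ on a site.

Here $\varphi$ is smooth, bounded by one, and supported in $[-1/2,1/2]$. We use either $\rho=1/4$ or $\rho=\eta/(4\pi)$.

Across blocks, each entry of the list occurs with $z_1$ uniform on $[0,1]$. Its contribution to the law of $\pi(X)$ is therefore uniform on $p_0+uba+[-2b,2b]$. It follows that $f$ satisfies Assumption 3, and that it equals the constant

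$$f_0=(1-4bt)/(2\eta)+t$$

on $[p_0-b,p_0+b]$. With $x=(p-p_0)/b$, we obtain the exact formula

$$\theta(p)=\frac12+\frac{t\rho}{f_0\sum w}\sum w\,\sigma\,\varphi(x-ua),\tag{12}$$

where $\rho$ is evaluated at $\pi=p$. The sum vanishes for $|x|>3/4$. In particular, the curve does not depend on the order of the types within blocks.

Suppose that

$$\sum w\sigma a^i=0\quad(0\le i<j),\qquad \sum w\sigma a^j\ne0.\tag{13}$$

Every fixed derivative in $x$ of the sum in (12) is then $O(u^j)$. Choose $\varphi(x)=\pm x^{j+\nu}$ on $[-1/4,1/4]$. The $\nu$th derivative of that sum at zero is a nonzero constant times $u^j$, and we may choose its sign.

Take $tu^j=c_1b^s$ with $c_1$ small. Then $\theta\in\mathcal H^s(L)$ and

$$(\theta-1/2)^{(\nu)}(p_0)\ge cb^{s-\nu}.\tag{14}$$

When $\rho=\eta/(4p)$, terms that differentiate $\rho$ are smaller by a factor $b$ and do not affect (14).

In each construction below, the alternative list satisfies (13), while the null list gives $\theta\equiv1/2$. Types are permuted independently across blocks. We first take a Poisson sample size with mean $2n$, so that the blocks and $F$ supply independent observations. Such a sample contains at least $n$ observations with probability tending to one. Total variation bounds therefore transfer to sample size $n$, with an added $o(1)$.

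### B.3. The first two obstacles

Fix $j\ge1$, and put

$$a_i=\cos(2\pi i/j),\qquad a_i'=\cos\{(2i+1)\pi/j\},\qquad i=1,\dots,j,$$

where $\pi$ in these two cosines is the circle constant. Expanding in complex exponentials shows that the two lists have equal power sums in degrees below $j$, and unequal sums in degree $j$.

Take $R=2j$, $w=1$, and $\rho=1/4$. The first $j$ sites of each block have $\sigma=1$, and the others have $\sigma=-1$. Under the null, both halves receive the shifts $(a_i')$. Under the alternative, the first half receives $(a_i)$. Permute the shifts independently within each half.

For one block, use as reference the intensity with all shifts zero. The relative perturbation is $uba/\pi_*$ for treated observations and $-uba/(1-\pi_*)$ for untreated observations. It is linear in $a$, so its moments below order $j$ agree under the two hypotheses. Lemma 2 applies with

$$v=Cn(bth^k)(ub)^2.$$

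The total variation over all blocks is at most $2\Gamma v^{j/2}$.

*First obstacle.* Take $j=t=h=1$ and $u=c_1b^s$. Then $\Gamma=1$ and $v=Cc_1^2nb^{2s+3}$. With $b=n^{-1/N_1}$ and $c_1$ small, the total variation is at most $1/2$. With $b=n^{-1/M}$ and $M<N_1$, it tends to zero.

*Second obstacle.* Take $u$ a small constant, $t=c_1u^{-j}b^s$, and $h\asymp b^{1/\beta}$. The bumps have Hölder norm $O(u)$, and $v\le Cnb^{N_2}$. If $b=n^{-1/M}$ with $M<N_2$, then $v$ decreases polynomially in $n$, whereas $\Gamma$ increases polynomially. For a sufficiently large fixed $j$, the total variation tends to zero.

In both cases, the hypotheses have the same covariate law and the same outcome regressions. The sign $\sigma$ is constant on each cube, so these regressions extend to infinitely differentiable functions that do not depend on $n$.

### B.4. The third obstacle

Take $t=1$, $u=c_1b^s$, $h\asymp b^{(s+1)/\beta}$, and $\rho=\eta/(4\pi)$. The bumps have Hölder norm $O(c_1)$.

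On a site, the probabilities of $(D,Y)=(1,1),(1,0),(0,0)$ given $X$ are

$$\frac\pi2+\frac{\eta\sigma\varphi}4,\qquad \frac\pi2-\frac{\eta\sigma\varphi}4,\qquad 1-\pi.\tag{15}$$

The observed intensity is therefore a linear combination of $w$, $wa$, and $w\sigma$, with coefficients that do not depend on the type.

Fix $m_*\ge2$ and define the integers

$$c_w=(-1)^w\binom{m_*}{w}\frac{m_*!}{w},\qquad w=1,\dots,m_*.$$

The finite difference identity gives

$$\sum_wc_ww^m=0\quad(2\le m\le m_*),\qquad \sum_wc_ww=-m_*!.\tag{16}$$

For each $w$, the null list contains $|c_w|$ copies of each of the four types $(w,\pm1,\pm1)$. The alternative list contains $2|c_w|$ copies of each of

$$(w,1,\operatorname{sgn}c_w),\qquad (w,-1,-\operatorname{sgn}c_w).$$

The lists have the same length and the same total weight. The null curve is constant. By (16), the alternative satisfies (13) with $j=1$. Assign each list to the sites of a block in uniformly random order.

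A product of at most $m_*$ factors from $\{w,wa,w\sigma\}$ has the form $w^ma^i\sigma^l$, with $i+l\le m\le m_*$. Unless $i$ and $l$ are both odd, its sums over the two lists agree by symmetry. If both are odd, then $m\ge2$, and both sums vanish by (16). The two random intensities therefore have equal moments through order $m_*$.

Use as reference the uniform intensity on the block's sites and the three outcomes, with the same total mass. The relative perturbations are bounded, so Lemma 2 applies with

$$v=Cnbh^k\le Cnb^{N_3}.$$

If $b=n^{-1/M}$ with $M<N_3$, the total variation is at most $2\Gamma v^{(m_*+1)/2}$. This tends to zero for a sufficiently large fixed $m_*$.

In all three constructions, the target is constant under each prior, and the two values are separated as in (14). Le Cam's two-point inequality, applied to the mixtures, proves parts (a), (b), and (c) of Theorem 2. ∎

### B.5. Uniform covariates

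Let $X$ be uniform and $Y^0=0$. Let $Y^1$ be conditionally Bernoulli with mean $1/2+\cos(2\pi x_2)/4$, and write $\omega(x_2)=\cos(2\pi x_2)$. Compare $\lambda=0$ with $\lambda=c_1b^s$ in

$$\pi(x)=p_0+2\eta\left\{x_1-\frac12+b\lambda\,\omega(x_2)\,\varphi\!\left(\frac{x_1-1/2}{b}\right)\right\},$$

where $\varphi(y)=y^{\nu+1}$ near zero. The perturbation has Hölder norm $O(c_1b^{s+1-\beta})$, which is small when $\beta\le s+1$.

Put $y=(p-p_0)/(2\eta b)$. By the inverse function theorem, the density of $\pi(X)$ given $X_2=x_2$ is

$$(2\eta)^{-1}\{1-\lambda\omega(x_2)\varphi'(y)+O(\lambda^2)\}.$$

The remainder is supported on bounded $y$ and is $O(\lambda^2)$ in every fixed derivative with respect to $y$. Consequently,

$$\theta(p)=1/2-\lambda\varphi'(y)/8+O(\lambda^2)$$

in the same sense. Both laws belong to $\mathcal P$, and their targets differ by at least $cb^{s-\nu}$.

The Kullback–Leibler divergence between the samples is $O(nb\cdot b^2\lambda^2)=O(c_1^2nb^{2s+3})$. Taking $b=n^{-1/N_1}$ and $c_1$ small proves part (d). ∎

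### B.6. Proof of Theorem 4

Use the construction of B.2 with $R=2$, $t=h=1$, $\rho=\eta/(4\pi)$, and $u=c_1b^s$. Choose $b$ so that $ub=\delta$, and set $\tilde\pi=\pi_*$. Compare the lists

$$\{(1,0,1),(1,0,-1)\}\qquad\text{and}\qquad\{(1,1,1),(1,-1,-1)\}.$$

Given $\pi_*(X)$, the two sites are equally likely and have the same value of $z_1$. Under either list, the probabilities (15) average to $(\pi_*/2,\pi_*/2,1-\pi_*)$. The distribution of $(\tilde\pi(X),D,Y)$ is therefore the same under both laws.

The first curve is constant, and the second list satisfies (13) with $j=1$. By (14), the values at $p_0$ differ by at least $cb^s\asymp\delta^{s/(s+1)}$. ∎

## Appendix C: Proof of Theorem 5

Suppose that $\kappa<(s-1)/N$. Choose $M>N$ with $\kappa<(s-1)/M$. Split the sample into $\lceil16\log n\rceil$ parts of size $n'\asymp n/\log n$, and put $b=(n')^{-1/M}$.

The proof of Theorem 1 holds uniformly over target points in $I_0$. In each part, estimate all derivatives of order less than $s$ on a grid of mesh $b$ in $I_0$. By Chebyshev's inequality, an estimate of order $\nu$ has error at most $Cb^{s-\nu}$ with probability at least $3/4$.

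Take medians across the parts. Hoeffding's inequality and a union bound show that these error bounds hold simultaneously with probability tending to one. Taylor expansion from the nearest grid point then gives an estimator satisfying

$$\sup_{p\in I_0}|\hat\theta'(p)-\theta'(p)|\le Cb^{s-1}=o(n^{-\kappa})$$

with probability tending to one, uniformly over $\mathcal P$. Reject when $\sup_{I_0}\hat\theta'>n^{-\kappa}/2$. Both error probabilities tend to zero.

Now suppose that $\kappa>(s-1)/N$. Choose $M<N$ with $\kappa>(s-1)/M$, and use the corresponding construction in B.3 or B.4 with $\nu=1$. The null curve is constant. By (14), every law under the alternative has

$$\theta'(p_0)\ge cn^{-(s-1)/M}\ge n^{-\kappa}$$

for large $n$. The total variation between the mixtures tends to zero, which proves the second assertion. ∎

## References

Awerbuch, B., and R. Kleinberg. 2008. "Online Linear Optimization and Adaptive Routing." *Journal of Computer and System Sciences* 74:97–114.

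Brand, J. E., and Y. Xie. 2010. "Who Benefits Most from College?" *American Sociological Review* 75:273–302.

Breen, R., S. Choi, and A. Holm. 2015. "Heterogeneous Causal Effects and Sample Selection Bias." *Sociological Science* 2:351–369.

Chen, X., and W. Y. Gao. 2025. "Semiparametric Learning of Integral Functionals on Submanifolds." arXiv:2507.12673.

Hahn, J., and G. Ridder. 2013. "Asymptotic Variance of Semiparametric Estimators with Generated Regressors." *Econometrica* 81:315–340.

Heckman, J. J., J. E. Humphries, and G. Veramendi. 2018. "Returns to Education: The Causal Effects of Education on Earnings, Health, and Smoking." *Journal of Political Economy* 126(S1).

Holzmann, H., and A. Meister. 2024. "Multivariate Root-n-Consistent Smoothing Parameter Free Matching Estimators and Estimators of Inverse Density Weighted Expectations." arXiv:2407.08494.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman. 2024. "Minimax Rates for Heterogeneous Causal Effect Estimation." *Annals of Statistics* 52:793–816.

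Lepski, O., A. Nemirovski, and V. Spokoiny. 1999. "On Estimation of the $L_r$ Norm of a Regression Function." *Probability Theory and Related Fields* 113:221–253.

Liu, S., and M. Neykov. 2026. "Global Minimax Rates for Heterogeneous Treatment Effect Estimation." arXiv:2610.37496.

Mammen, E., C. Rothe, and M. Schienle. 2012. "Nonparametric Regression with Nonparametrically Generated Covariates." *Annals of Statistics* 40:1132–1170.

Newey, W. K., and J. M. Robins. 2018. "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation." arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. 2008. "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals." *IMS Collections* 2:335–421.

Rosenbaum, P. R., and D. B. Rubin. 1983. "The Central Role of the Propensity Score in Observational Studies for Causal Effects." *Biometrika* 70:41–55.

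Stone, C. J. 1980. "Optimal Rates of Convergence for Nonparametric Estimators." *Annals of Statistics* 8:1348–1360.

Wu, Y., and P. Yang. 2016. "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation." *IEEE Transactions on Information Theory* 62:3702–3720.

Xie, Y., J. E. Brand, and B. Jann. 2012. "Estimating Heterogeneous Treatment Effects with Observational Data." *Sociological Methodology* 42:314–347.

Yu, A., and F. Elwert. 2024. "Nonparametric Causal Decomposition of Group Disparities." arXiv:2306.16591, version of December 2024.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy. 2024. "Causal Inference with High-Dimensional Discrete Covariates." arXiv:2405.00118.

Zhou, X., and Y. Xie. 2020. "Heterogeneous Treatment Effects in the Presence of Self-Selection: A Propensity Score Perspective." *Sociological Methodology* 50:350–385.
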